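\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Prob}{{\rm pr}}

\begin{document}

\title{A short proof of the consistency of Multivariate Isolate-Detect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate Isolate-Detect (MID) estimates the number and locations of changes in the mean or the slope of a possibly high-dimensional signal. Anastasiou and Papanastasiou proved its consistency separately for the two types of change, using earlier computations of the shape of each contrast function. We give one short, self-contained proof of both theorems. Its main step splits the selected contrast vector into a multiple of the correct one and a remainder that sees only noise, and then applies the triangle inequality. The assumptions and rates are unchanged, and every explicit constant is at least as good as the original one. The error bound is slightly stronger, since it involves the largest coordinate of each change in place of a coordinate selected by the data.
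\end{abstract}

\noindent{\bf Keywords:} Change-point detection; consistency; Isolate-Detect; orthogonal projection.

\section{Introduction}
\label{sec:intro}
A consistency proof for a multiple change-point algorithm has to show that every change is found exactly once, and that it is placed accurately. We consider these two tasks in the offline model
\begin{equation}
\label{eq:model}
X_t=f_t+\Sigma\epsilon_t,\qquad t=1,\ldots,T,
\end{equation}
where $T\geq 3$, the $\epsilon_t$ are independent standard normal vectors in $\mathbb{R}^d$, and $\Sigma={\rm diag}(\sigma_1,\ldots,\sigma_d)$. The deterministic signal $f_t\in\mathbb{R}^d$ changes its mean or its slope at unknown times $r_1<\cdots<r_N$. Both $N$ and $d$ may grow with $T$.

For $d=1$, \citet{NOT} construct contrast functions for both types of change and analyse the Narrowest-Over-Threshold method. \citet{ID} apply the same contrasts on expanding intervals, so that the change-points are met one at a time. The Multivariate Isolate-Detect (MID) algorithm of \citet{MID} extends this to general $d$ by aggregating the componentwise contrasts with a norm. Their main results, Theorems 2.1 and 2.2, establish consistency for the maximum norm. The proof selects the coordinate with the largest contrast, expands a difference of two squared contrasts, and solves a quadratic inequality. It imports Lemmas 4, 5 and 7 from the supplement of \citet{NOT}, and it is carried out once for each type of change. The argument outlined by \citet{DAIS} for a related multivariate algorithm follows the same plan.

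Other routes are available for other estimators. \citet{Zheng} reduce the analysis of penalised cost methods to problems with at most one change. \citet{Pilliat} and \citet{ESAC} avoid studying the maximiser of a contrast altogether, by bounding the error by the width of the narrowest interval on which a change is detected. This shortcut does not yield the theorems for MID. Its intervals have one end fixed and can be much wider than the claimed error. Moreover, that error must not deteriorate when the threshold is raised to the order of the signal strength.

In this paper, we control the maximiser directly. Suppose that an interval contains a single change-point $r$, and that the aggregated contrast attains its maximum $M$ at $b$. Decompose the unit contrast vector at $b$ as $u^b=\alpha u^r+\beta w$, where $w$ is a unit vector orthogonal to $u^r$ and $\beta\geq0$. The data contain no signal in the direction $w$. If $\tau$ bounds the noise in that direction, the triangle inequality gives
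\[
M\leq|\alpha|M+\beta\tau,\qquad\text{and hence}\qquad \beta M\leq 2\tau .
\]
Thus the angle between $u^b$ and $u^r$ is small. Looking at a window around $r$ that stops at $b$ turns this into a bound on $|b-r|$. No coordinate is selected, and no formula for the noiseless contrast away from $r$ is needed. We are not aware of an earlier use of this argument for change-point localisation.

The remaining ingredients have precedents, although we prove them all. The description of the contrasts as normalised residuals is due to \citet{NOT}, who also bound the noise in directions depending on the pair $(b,r)$. Two-sided bounds like that of Step 1 below appear there and in \citet{LABS}. Restricting a residual sum of squares to a window around a change is a familiar device in penalised least squares; see \citet{CPOP} and \citet{Zheng}. The final induction is the isolation argument of \citet{ID}, expressed as an invariant.

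Section \ref{sec:theory} recalls the algorithm and states the two theorems. Section \ref{sec:variants} discusses other norms and compares the constants, and Section \ref{sec:conclusion} concludes. The whole proof is in Appendix \ref{app:proof}. Appendix \ref{app:formula} only checks that our description of the contrasts agrees with the formulas printed in \citet{MID}.

\section{Methodology and Theory}
\label{sec:theory}
\subsection{Methodology}
\label{subsec:method}
Put $p=0$ for changes in the mean and $p=1$ for changes in the slope. Throughout, \emph{polynomial} means polynomial in $t$ of degree at most $p$, and intervals consist of integers. A unit change at $b$ is the sequence
\[
h_b(t)=\mathbf{1}\{t>b\}\quad(p=0),\qquad h_b(t)=\max\{t-b,0\}\quad(p=1).
\]
The \emph{candidates} of $I=[s,e]$ are the points $b$ with $s+p\leq b<e$. These are exactly the $b$ for which $h_b$ is not a polynomial on $I$. Let $R_Ih_b\in\mathbb{R}^I$ be the residual of $h_b$ after a least squares polynomial fit on $I$. For a candidate $b$, define
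\[
\rho_I(b)=\|R_Ih_b\|_2,\qquad u_I^b=R_Ih_b/\rho_I(b).
\]
Thus $\rho_I(b)$ is the Euclidean distance on $I$ from $h_b$ to the polynomials. Up to sign, $u_I^b$ is the CUSUM weight vector when $p=0$, and the slope contrast vector of \citet{NOT} when $p=1$. For $u\in\mathbb{R}^I$, write $\langle X,u\rangle=\sum_{t\in I}u(t)X_t\in\mathbb{R}^d$. The aggregated contrast is
\[
G_I^b=L\big(\langle X,u_I^b\rangle\big),\qquad\text{where}\quad L(y)=L_\infty(y)=\max_{1\leq q\leq d}|y_q|.
\]

MID has two parameters, an integer expansion step $\lambda_T\geq1$ and a threshold $\zeta_{T,d}$. It runs in phases, the first of which works on $[s,e]=[1,T]$. A phase alternates between right-expanding intervals $[s,e']$, with $e'$ increasing from $s$ to $e$, and left-expanding intervals $[s',e]$, with $s'$ decreasing from $e$ to $s$. The moving end advances by at most $\lambda_T$ at a time; the exact grid will not matter. At the first interval $I$ having a candidate with $G_I^b>\zeta_{T,d}$, a maximiser of $b\mapsto G_I^b$ is recorded as an estimate. The next phase then works on $[e',e]$ if $I=[s,e']$ was right-expanding, and on $[s,s']$ if $I=[s',e]$ was left-expanding. A phase without a detection ends the algorithm. We denote the estimates by $\hat r_1<\cdots<\hat r_{\hat N}$.

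\subsection{Theory}
Both scenarios concern signals of the form
\begin{equation}
\label{eq:signal}
f_t=g_t+\sum_{j=1}^N h_{r_j}(t)\,\Delta_j ,
\end{equation}
where each coordinate of $g_t$ is a polynomial and $\Delta_j\in\mathbb{R}^d\setminus\{0\}$. With $r_0=0$ and $r_{N+1}=T$, let
\[
\delta_T=\min_{1\leq j\leq N+1}(r_j-r_{j-1}),\qquad
\underline f_T=\min_{1\leq j\leq N}L(\Delta_j),\qquad
\ell=\log\big(Td^{1/4}\big).
\]
If $N=0$, then $\underline f_T=\infty$ and the conclusions below mean that $\hat N=0$.

Two conventions enter the original proofs without appearing in the original statements, and we make them explicit. First, those proofs take $\Sigma$ to be the identity. We assume only that $\sigma:=\max_q\sigma_q\leq1$. For arbitrary $\sigma$, dividing the data and the threshold by $\sigma$ gives the same theorems with $\sigma^2\ell$ in place of $\ell$. Second, the expansion step must be restricted, since $\lambda_T=T$ produces at most one estimate. We assume the following.
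\begin{itemize}
\item[(A0)] $\lambda_T\leq(1-2\kappa)\delta_T$ for a fixed $\kappa\in(0,1/2)$.
\end{itemize}
\citet{MID} write out the case $\lambda_T\leq\delta_T/3$, which is $\kappa=1/3$. They also mention $\lambda_T\leq\delta_T/m$ for a fixed $m>1$, which is $\kappa=(1-1/m)/2$.

\subsubsection{Scenario (S1)}
Here $p=0$. The signal is piecewise-constant and $\Delta_j=f_{r_j+1}-f_{r_j}$. The condition on its strength is
\begin{itemize}
\item[(A1)] $\sqrt{\delta_T}\,\underline f_T\geq\underline C\sqrt{\ell}$ for a sufficiently large constant $\underline C$.
\end{itemize}

\begin{theorem}
\label{thm:S1}
Consider model \eqref{eq:model} in Scenario (S1), under (A0) and (A1). Set
\[
C_1=8,\quad C_2=\sqrt{\frac{\kappa}{2}}-\frac{\sqrt8}{\underline C},\quad
C_3=2(2\sqrt2+4)^2,\quad C_4=\frac{1}{6\sqrt\pi}.
\]
If $C_1\sqrt\ell\leq\zeta_{T,d}<C_2\sqrt{\delta_T}\,\underline f_T$, then
\[
\Prob\Big(\hat N=N,\ \max_{1\leq j\leq N}|\hat r_j-r_j|\,L(\Delta_j)^2\leq C_3\,\ell\Big)\geq1-\frac{C_4}{T}.
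\]
\end{theorem}

The original statement has $\Delta_j^{q_j}$ in place of $L(\Delta_j)$. This is the absolute value of coordinate $q_j$ of $\Delta_j$, where $q_j$ is the component with the largest contrast when $\hat r_j$ is recorded. Since $\Delta_j^{q_j}\leq L(\Delta_j)$ whatever $q_j$ is, Theorem \ref{thm:S1} implies Theorem 2.1 of \citet{MID}.

\subsubsection{Scenario (S2)}
Here $p=1$. The signal is continuous and piecewise-linear, and $\Delta_j=f_{r_j-1}-2f_{r_j}+f_{r_j+1}$. The condition becomes
\begin{itemize}
\item[(A2)] $\delta_T^{3/2}\underline f_T\geq\underline C\sqrt{\ell}$ for a sufficiently large constant $\underline C$.
\end{itemize}

\begin{theorem}
\label{thm:S2}
Consider model \eqref{eq:model} in Scenario (S2), under (A0) and (A2). Set
\[
C_1=16\sqrt3,\quad C_2=\sqrt{\frac{\kappa^3}{24}}-\frac{\sqrt8}{\underline C},\quad
C_3=24^{1/3}(2\sqrt2+4)^{2/3},\quad C_4=\frac{1}{6\sqrt\pi}.
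\]
If $C_1\sqrt\ell\leq\zeta_{T,d}<C_2\,\delta_T^{3/2}\underline f_T$, then
\[
\Prob\Big(\hat N=N,\ \max_{1\leq j\leq N}|\hat r_j-r_j|\,L(\Delta_j)^{2/3}\leq C_3\,\ell^{1/3}\Big)\geq1-\frac{C_4}{T}.
\]
\end{theorem}

As before, this implies Theorem 2.2 of \citet{MID}.

\section{Practicalities and variants}
\label{sec:variants}
\subsection{Other norms}
Apart from the probability estimate \eqref{eq:union}, the proof uses only that $L$ is a norm, and that estimate holds for every norm $L\leq L_\infty$. Both theorems therefore hold as stated for any such norm, for example $L_2(y)=\|y\|_2/\sqrt d$, provided that $\underline f_T$ is computed with the same norm. Independence between coordinates is not used either.

We claim no priority for consistency under other norms. Such norms are considered by \citet{DAIS} and, as we recall, in the journal version of \citet{MID} (\emph{Statistics and Computing}, 2023). We have not consulted that version, and all our comparisons refer to the arXiv text.

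\subsection{Choice of parameter values}
The range of admissible thresholds is non-empty once $C_2\underline C>C_1$, which holds for all large $\underline C$. For $\kappa=1/3$, our $C_2$ and $C_4$ equal those in the original proofs. The other two constants compare as follows, to one decimal place.
\begin{center}
\begin{tabular}{lcccc}
 & $C_1$ in (S1) & $C_3$ in (S1) & $C_1$ in (S2) & $C_3$ in (S2)\\
\hline
Original proofs & 12.5 & 93.3 & 47.1 & 14.3\\
Appendix \ref{app:proof} & 8.0 & 93.3 & 27.7 & 10.4
\end{tabular}
\end{center}
Every threshold admitted by the original proofs is thus admitted here. As in those proofs, $C_1$ is larger than the values calibrated by simulation for practical use.

\section{Conclusion}
\label{sec:conclusion}
The consistency of MID follows from a bound on the distance of a step or a kink from the polynomials, one union bound, the triangle inequality, and an induction over the phases. The type of change affects only the first of these, and the dimension affects only the second. This is why a single argument covers both scenarios.

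\appendix
\section{Proof of Theorems \ref{thm:S1} and \ref{thm:S2}}
\label{app:proof}
We drop the subscripts of $\delta_T$, $\lambda_T$, $\underline f_T$ and $\zeta_{T,d}$, and put
\[
\tau=\sqrt{8\ell},\qquad\gamma=p+\tfrac12,\qquad
c=\begin{cases}1/\sqrt2,&p=0,\\ 1/\sqrt{24},&p=1.\end{cases}
\]
By (A1) or (A2), $\tau\leq\sqrt8\,\delta^\gamma\underline f/\underline C$. The hypotheses of either theorem therefore give
\begin{equation}
\label{eq:range}
2\tau/c\leq\zeta<c(\kappa\delta)^\gamma\underline f-\tau .
\end{equation}
The event in the conclusion of either theorem is that $\hat N=N$ and
\begin{equation}
\label{eq:goal}
c\,|\hat r_j-r_j|^\gamma L(\Delta_j)\leq(1+\sqrt2)\tau,\qquad j=1,\ldots,N.
\end{equation}
A change-point is \emph{visible} in $I$ if it is a candidate of $I$, and $I$ \emph{isolates} it if it is the only visible one.

\begin{proof}
\textbf{Step 1: The size of a unit change.} For a candidate $b$ of $I=[s,e]$, let $m=m_I(b)=\min\{b-s+1-p,\,e-b\}\geq1$. We claim that
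\begin{equation}
\label{eq:size}
c\,m^\gamma\leq\rho_I(b)\leq m^\gamma .
\end{equation}
On $I$, the sequence $h_b$ differs from one of the polynomials $0$ and $(t-b)^p$ at only $m$ points, and there by at most $m^p$. This gives the upper bound.

Shrinking an interval cannot increase the distance to the polynomials, so for the lower bound we may take $I=[b-m+1-p,\,b+m]$. If $p=0$, then $h_b$ consists of $m$ zeros and $m$ ones, and $\rho_I(b)^2=m/2$. If $p=1$, then $h_b(b+i)=(i+|i|)/2$ for $|i|\leq m$. By symmetry, the best linear fit to $|i|$ is its mean, so
\[
4\rho_I(b)^2=\frac{m(m+1)(2m+1)}{3}-\frac{m^2(m+1)^2}{2m+1}
=\frac{m(m+1)(m^2+m+1)}{3(2m+1)}\geq\frac{m^3}{6}.
\]

\medskip\noindent
\textbf{Step 2: The noise.} Whenever $I$ isolates a change-point $r$ and $b$ is a candidate of $I$, write
\begin{equation}
\label{eq:split}
u_I^b=\alpha\,u_I^r+\beta\,w_I^b,\qquad
\alpha=\langle u_I^b,u_I^r\rangle,\quad\beta=\sqrt{1-\alpha^2}.
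\end{equation}
Here $w_I^b$ is a unit vector orthogonal to $u_I^r$ and to the polynomials, except that we take $w_I^b=0$ if $\beta=0$. Let $\mathcal U$ consist of these vectors $w_I^b$ and of the vectors $u_I^b$ for all intervals and candidates. This family is not random, and it has at most $2\binom{T+1}{3}\leq T^3/3$ members. Define
\[
E=\big\{L(\langle X-f,u\rangle)\leq\tau\ \text{ for all }u\in\mathcal U\big\}.
\]
Each coordinate of $\langle X-f,u\rangle$ is centred normal with variance at most one. Since $e^{-\tau^2/2}=T^{-4}d^{-1}$ and $\ell\geq1$,
\begin{equation}
\label{eq:union}
\Prob(E^c)\leq\frac{T^3d}{3}\cdot\frac{2e^{-\tau^2/2}}{\tau\sqrt{2\pi}}\leq\frac{1}{6\sqrt\pi\,T}.
\end{equation}

The rest of the proof is deterministic and takes place on $E$. If no change-point is visible in $I$, then each coordinate of $f$ is a polynomial on $I$, and so
\begin{equation}
\label{eq:null}
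G_I^b\leq\tau<\zeta\quad\text{for every candidate }b.
\end{equation}
If $I$ isolates $r=r_j$, then \eqref{eq:signal} gives $\langle f,u_I^r\rangle=\rho_I(r)\Delta_j$ and $\langle f,w_I^b\rangle=0$. Hence
\begin{equation}
\label{eq:one}
G_I^r\geq\rho_I(r)L(\Delta_j)-\tau,\qquad L\big(\langle X,w_I^b\rangle\big)\leq\tau .
\end{equation}

\medskip\noindent
\textbf{Step 3: Localisation.} Suppose that $I$ isolates $r=r_j$, that $b$ maximises the aggregated contrast on $I$, and that $M=G_I^b>\zeta$. We show that \eqref{eq:goal} holds with $b$ in place of $\hat r_j$. We may assume that $b\neq r$. Take $\alpha,\beta$ from \eqref{eq:split} and put
\[
\rho=\rho_I(r),\qquad m=m_I(r),\qquad k=\min\{m,|b-r|\}.
\]

The vector $\rho(u_I^r-\alpha u_I^b)$ has length $\rho\beta$. It equals $h_r$ minus a polynomial minus a multiple of $h_b$. The window $W=[r-k+1-p,\,r+k]$ lies in $I$, and $b$ is not one of its candidates, so $h_b$ is a polynomial on $W$. Restricting the vector to $W$ and using \eqref{eq:size}, we get
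\begin{equation}
\label{eq:lower}
\rho\beta\geq\rho_W(r)\geq c\,k^\gamma>0 .
\end{equation}

On the other hand, \eqref{eq:split}, \eqref{eq:one} and the triangle inequality give
\[
M\leq|\alpha|\,G_I^r+\beta\tau\leq|\alpha|M+\beta\tau .
\]
Multiplying $(1-|\alpha|)M\leq\beta\tau$ by $(1+|\alpha|)/\beta$ yields
\begin{equation}
\label{eq:upper}
\beta M\leq(1+|\alpha|)\tau .
\end{equation}
As $M>\zeta\geq2\tau/c$, this forces $\beta<c$. Then \eqref{eq:lower} and \eqref{eq:size} give $k^\gamma<\rho\leq m^\gamma$, so $k=|b-r|$. Finally, by \eqref{eq:lower}, \eqref{eq:one} and \eqref{eq:upper},
\[
c\,|b-r|^\gamma L(\Delta_j)\leq\beta\rho L(\Delta_j)\leq\beta(M+\tau)\leq(1+|\alpha|+\beta)\tau\leq(1+\sqrt2)\tau .
\]

\medskip\noindent
\textbf{Step 4: Isolation.} Let $\eta=\lceil(\delta-\lambda)/2\rceil$. By (A0), and because $\delta$ and $\lambda$ are integers,
\[
\kappa\delta\leq\eta\leq\delta-1,\qquad\eta+\lambda-1\leq\delta-\eta .
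\]
We match one change-point to each estimate, and show that the following holds whenever a phase starts on $[s,e]$:
\begin{itemize}
\item[$(*)$] no matched change-point is visible in $[s,e]$, and all unmatched ones lie in $[s+\eta,e-\eta]$.
\end{itemize}
This is true for the first phase, since $\eta\leq\delta-1$. If $(*)$ holds and all change-points are matched, the algorithm stops by \eqref{eq:null}.

Otherwise, let $r$ and $r'$ be the smallest and largest unmatched change-points, which may coincide. The first right-expanding interval $[s,e_0]$ with $e_0\geq r+\eta$ satisfies
\[
e_0\leq r+\eta+\lambda-1\leq r+\delta-\eta .
\]
It therefore isolates $r$, and $m_{[s,e_0]}(r)\geq\eta$. By \eqref{eq:one}, \eqref{eq:size} and \eqref{eq:range},
\[
G_{[s,e_0]}^r\geq c\,\eta^\gamma\underline f-\tau>\zeta .
\]
In the same way, the first left-expanding interval $[s_0,e]$ with $s_0\leq r'-\eta$ has $s_0\geq r'-\delta+\eta$, isolates $r'$, and has a contrast above $\zeta$. The phase thus ends with a detection in one of two ways.
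\begin{itemize}
\item In a right-expanding interval $[s,e']$ with $e'\leq e_0$. By \eqref{eq:null}, some change-point is visible in it, so it isolates $r$. Match $r$ to the estimate. The next phase works on $[e',e]$, where $r$ is not visible because $r<e'$. All remaining unmatched change-points are at least $r+\delta\geq e'+\eta$.
\item In a left-expanding interval $[s',e]$ with $s'\geq s_0$. Likewise, it isolates $r'$, which we match to the estimate. The next phase works on $[s,s']$, where $r'$ is not visible because $r'\geq s'$. All remaining unmatched change-points are at most $r'-\delta\leq s'-\eta$.
\end{itemize}
In both cases $(*)$ is preserved, and Step 3 applies to the new pair. It follows that $\hat N=N$.

In the first case the new estimate is smaller than all later estimates and is matched to the smallest unmatched change-point. In the second it is larger than all later estimates and is matched to the largest. The matching therefore pairs $\hat r_j$ with $r_j$. Hence \eqref{eq:goal} holds on $E$, and \eqref{eq:union} completes the proof.
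\end{proof}

\section{The closed forms of the contrast vectors}
\label{app:formula}
Up to sign, $u_I^b$ is the only unit vector that lies in the span of $h_b$ and the polynomials and is orthogonal to the polynomials. We check these properties for the vectors used by \citet{MID}. Let $n=e-s+1$.

In (S1), the CUSUM weights are $\sqrt{(e-b)/\{n(b-s+1)\}}$ on $[s,b]$ and $-\sqrt{(b-s+1)/\{n(e-b)\}}$ on $[b+1,e]$. They sum to zero, and their squares sum to one.

In (S2), put $x=b-s$, $y=e-b$, $P=x(x+1)$, $Q=y(y+1)$ and $D=2xy+x+y+2$. With $t=b+i$, the printed formula reads
\[
\phi_{s,e}^b(b+i)=\sqrt{\frac{6PQ}{n(n^2-1)D}}\;z(i),\qquad
z(i)=\begin{cases}2+(3x+y+2)\,i/P,&-x\leq i\leq0,\\ 2-(x+3y+2)\,i/Q,&0\leq i\leq y.\end{cases}
\]
Thus $z(i)$ is a polynomial minus $K\max\{i,0\}$, where
\[
K=\frac{3x+y+2}{P}+\frac{x+3y+2}{Q}=\frac{n(n^2-1)}{PQ}.
\]
Direct summation gives $\sum_iz(i)=0$, $\sum_{i<0}i\,z(i)=D/6$ and $\sum_{i>0}i\,z(i)=-D/6$. Hence $z$ is orthogonal to the polynomials, and $\|z\|_2^2=-K\sum_{i>0}i\,z(i)=KD/6$. This shows that $\phi_{s,e}^b$ has unit length.

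\end{document}
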